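# Online Matching with Concave Returns in Random Order: Nearly Tight Bounds for Every Return Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online matching with concave returns in the random permutation model. For every concave return function, we determine the smallest achievable relative loss from an explicit measure of its curvature, up to a universal constant and a doubly logarithmic factor. The upper bound comes from a greedy algorithm that values each bidder at a randomized forecast of its final allocation. Its guarantee holds on every instance and does not deteriorate with the number of bidders or arrivals. The lower bound needs only two bidders when returns are close to linear over a single bid. For budgets, under-delivery penalties and standard smooth returns, the two bounds agree up to a constant. We also show that near-optimality without knowledge of the number of arrivals is possible exactly when the return function is a power.

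## 1. Introduction

Many allocation decisions must be made before all the demand has been seen. When requests arrive in random order, the early ones carry information about the later ones, and in a large market an online algorithm can come close to the offline optimum. We ask how large the market must be, and how the answer depends on the objective.

We study this question for online matching with concave returns. There are $m$ bidders and $n$ keywords, and the offline problem is

$$
\begin{array}{ll}
\text{maximize} & \sum_{i=1}^m M_i(u_i)\\
\text{s.t.} & u_i=\sum_{j=1}^n b_{ij}x_{ij},\qquad \sum_{i=1}^m x_{ij}\le 1,\qquad x_{ij}\ge 0 .
\end{array}\tag{1}
$$

Each $M_i$ is continuous, nondecreasing and concave, with $M_i(0)=0$. By rescaling each bidder, we assume $b_{ij}\in[0,1]$. We call $u_i$ the *load* of bidder $i$, and write $(x^*,u^*)$ for an optimal solution and OPT for its value. In the online problem, the bids on a keyword are revealed when it arrives, and it must be allocated at once. In advertising, concave returns describe budgets, penalties for under-delivery and declining click-through rates.

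We use the *random permutation model*: the keywords are arbitrary, their order is uniformly random, and $n$ is known. An algorithm is $c$-competitive if its value ALG satisfies $\mathbb E[\mathrm{ALG}]\ge c\,\mathrm{OPT}$.

**Definition 1 (Optimal loss).** For a return function $M\not\equiv0$, let $L(M)$ be the infimum of the $\epsilon$ for which some randomized algorithm with integer solutions is $(1-\epsilon)$-competitive on all instances in which every $M_i$ is a positive multiple of $M$.

Since bids are at most one, the size of the market is part of $M$. For example, $M(x)=\min\{x,B\}$ describes a budget of $B$ maximal bids.

Devanur and Jain (2012) found the optimal ratio of fractional algorithms for each $M$ under adversarial arrivals. For random order, Chen and Wang (2015) extended the price-learning methods of Devanur and Hayes (2009) and Agrawal et al. (2014). Their algorithm is $(1-\epsilon)$-competitive when every estimated load is $\Omega(m\epsilon^{-2}\log(m^2n/\epsilon))$. This is a sufficient condition only, and it is the same for all return functions. We seek a random-order counterpart of the Devanur–Jain characterization.

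Let $\mu=-M''$ be the curvature measure of $M$ on $(0,\infty)$, so that $\mu([a,b])=M'_-(a)-M'_+(b)$. We will use the standard facts

$$
M(v)=M'(\infty)v+\int\min\{x,v\}\,\mu(dx),\qquad \mu([a,\infty))\le M'_-(a)\le \frac{M(a)}{a}. \tag{2}
$$

Define

$$
R_M(v)=\int\frac{\min\{x,v\}}{1+\sqrt v+|x-v|}\,\mu(dx)
$$

and

$$
\kappa(M)=\max\left\{\frac{\mu((0,1))}{M'(0)},\ \sup_{a\ge1,\ \sqrt a\le d\le a}\ \frac{a\,\mu([a,a+d])}{d\,M(a)}\Big(1+\log\frac{d^2}{a}\Big)\right\}.
$$

The first term is read as $1$ if $M'(0)=\infty$. The second is the normalized curvature of a window of loads, multiplied by the number of scales between the sampling noise $\sqrt a$ and the window length $d$. By (2), $\kappa(M)\le2$. Throughout, $C$ denotes a universal constant that may change from line to line.

Our main results are the following.

**Theorem 1.** *There is an online algorithm with integer solutions such that, on every instance of (1),*

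$$
\mathbb E[\mathrm{ALG}]\ \ge\ \mathrm{OPT}-C\sum_{i=1}^m R_{M_i}(u_i^*).
$$

**Theorem 2.** *For every nonlinear return function $M$,*

$$
\frac{\kappa(M)}{C}\ \le\ L(M)\ \le\ C\,\kappa(M)\log\log\frac{16}{\kappa(M)} .
$$

Theorem 1 charges each bidder an amount that depends only on its own return function and optimal load. Since $R_M(v)\le M(v)/\sqrt v$, optimal loads of order $\epsilon^{-2}$ always suffice. For Chen and Wang's running example $x^p$, loads of order $\epsilon^{-1}\log(1/\epsilon)$ suffice. Theorem 2 shows that the guarantee is nearly the best possible for each individual $M$. We do not remove the $\log\log$ factor in general, but it is absent for the families in Section 4.

We also determine when $n$ has to be known.

**Theorem 3.** *Consider fractional algorithms that do not know $n$, on instances in which every $M_i$ is a positive multiple of $M$.*

1. *If $M(x)=x^p$ with $0<p\le1$, one such algorithm is $(1-C\log B/B)$-competitive whenever all positive optimal loads are at least $B\ge2$.*
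2. *If $M$ is not a multiple of such a power, there is $\gamma>0$ for which no such algorithm is $(1-\gamma)$-competitive. This holds even with two bidders, optimal loads at least $\gamma$, and arbitrarily small bids.*

The algorithm never solves the allocation problem on a sample. A bidder with load $x$ after a fraction $t$ of the horizon is on course for a load of $x/t$. We replace this projection by a gamma random variable with the same mean, and allocate greedily with respect to the expected return at the forecast. An identity for the gamma density then reduces the analysis to one bidder at a time.

Several earlier results are close to ours.

- For budgets, Kesselheim et al. (2014) obtained loss $O(B^{-1/2})$ in random order with no dependence on $m$. Devanur et al. (2012) obtained this rate for i.i.d. arrivals, given a few parameters of the distribution, by a greedy potential argument that ours resembles.
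- Agrawal and Devanur (2015) treat general concave objectives, with faster rates for smooth objectives under i.i.d. arrivals. Their bounds depend on the dimension. Without the random forecast, our rule is essentially the Frank–Wolfe rule from that line of work.
- Fast rates under independent arrivals are also given by Ma et al. (2022) under regularity assumptions, and by Yang et al. (2026) for generalized means.
- Devanur and Hayes (2009) showed that $n$ must be known for budgets, and Balseiro et al. (2023) study unknown horizons in general resource allocation. Gao et al. (2021) give a horizon-free method for Nash welfare under i.i.d. arrivals.

Deleting one arrival and using monotonicity is an idea of Goel and Mehta (2008). Prices that depend on a random arrival time appear in Huang et al. (2019). Our hard instance is related to the multi-secretary lower bounds of Kleinberg (2005) and Bray (2025), and we analyze it by Le Cam's two-point method. To our knowledge, no earlier work gives upper and lower bounds that adapt to an arbitrary $M$.

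Section 2 presents the algorithm and proves Theorem 1. Section 3 gives the lower bound and proves Theorem 2. Section 4 works out examples, Section 5 proves Theorem 3, and Section 6 concludes.

## 2. Forecast Greedy Algorithm

Let $\Gamma_x$ be a gamma random variable with shape $x$ and scale one, with $\Gamma_0=0$. For a return function $M$ and $t\in(0,1]$, define

$$
\phi_t(x)=t\,\mathbb E\,M(\Gamma_x/t),\qquad \lambda_t(x)=\phi_t(x+1)-\phi_t(x).
$$

We add a subscript $i$ when $M=M_i$. The following lemma is proved in the Appendix.

**Lemma 1.** *The function $\phi_t$ is continuous, nondecreasing and concave, with $\phi_t(0)=0$ and $\phi_1\le M$. Moreover,*

$$
t\,\partial_t\phi_t(x)=\phi_t(x)-x\lambda_t(x)\ \ge 0. \tag{3}
$$

We first give a fractional algorithm, and round it at the end of the section.

> **Algorithm 1: Forecast Greedy Algorithm (FGA)**
>
> 1. Draw $n$ independent uniform numbers in $(0,1)$. Give the $k$th smallest to the $k$th arrival as its *time*. Start with loads $u=0$.
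> 2. When keyword $j$ arrives at time $t$, skip it if all its bids are zero. Otherwise, divide all of it among the bidders with positive bids so as to maximize $\sum_i\phi_{i,t}(u_i+b_{ij}x_{ij})$.
> 3. Among the maximizers, use the one that minimizes $\sum_i(u_i+b_{ij}x_{ij})^2$, and update the loads.

Since the order is uniformly random, the times $\tau_1,\dots,\tau_n$ of the keywords are independent and uniform.

For $v\ge0$, let

$$
W_t(v)=\min_K\ \mathbb E\,M(\Gamma_K/t),
$$

where $K$ ranges over random variables with mean $tv$ that are supported on $\{z,z+1\}$ for some real $z\ge0$. Thus $W_t(v)$ is the return at an unbiased estimate of $v$, about as accurate as the data at time $t$ allow.

**Proposition 1.** *On every instance, the FGA satisfies*

$$
\mathbb E[\mathrm{ALG}]\ge\sum_{i=1}^m\int_0^1W_{i,t}(u_i^*)\,dt .
$$

Before proving the proposition, we show that the algorithm is monotone.

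**Lemma 2.** *If the same keyword is allocated at the same time starting from loads $u\le u'$, then the resulting loads satisfy the same inequality.*

**Proof.** Let $b$ be the bid vector, and let $x,x'$ be the two allocations. Suppose that $u_i+b_ix_i>u_i'+b_ix_i'$. Then $x_i>x_i'$, so some bidder $k$ has $x_k<x_k'$. Hence $u_k+b_kx_k<u_k'+b_kx_k'$.

Move a small fraction of the keyword from $i$ to $k$ in $x$, and the same fraction from $k$ to $i$ in $x'$. For each of these bidders, its two resulting loads move closer together and keep their sum. By concavity, the sum of the two objectives does not decrease, so both new allocations are maximizers. The total of the squared loads strictly decreases, which contradicts Step 3. $\square$

**Proof of Proposition 1.** Let $u(t)$ be the load vector at time $t$. Let $u^{-j}(t)$ be the load vector when keyword $j$ is deleted and all other times are unchanged. The process $u^{-j}$ is independent of $\tau_j$ and equals $u$ before $\tau_j$. By Lemma 2, $u^{-j}(t)\le u(t)$ for all $t$.

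Consider the potential $\Psi(t)=\sum_i\phi_{i,t}(u_i(t))$. It is zero before the first arrival, and $\Psi(1)\le \mathrm{ALG}$ by Lemma 1. If keyword $j$ arrives at time $t$, the greedy choice increases $\Psi$ at least as much as the allocation $(x^*_{ij})_i$ would. Since $b_{ij}x_{ij}^*\le1$, concavity shows that the increase is at least

$$
\sum_i b_{ij}x_{ij}^*\,\lambda_{i,t}\big(u_i^{-j}(t)\big).
$$

We take expectations, using the independence of $\tau_j$ and $u^{-j}$. Since $\lambda_{i,t}$ is nonincreasing, the expected jump caused by $j$ is at least

$$
\int_0^1\sum_i b_{ij}x_{ij}^*\,\mathbb E\,\lambda_{i,t}(u_i(t))\,dt .
$$

Summing over $j$ and adding the change of $\Psi$ between arrivals gives

$$
\mathbb E[\mathrm{ALG}]\ge\sum_i\int_0^1\mathbb E\Big[(\partial_t\phi_{i,t})(u_i(t))+u_i^*\lambda_{i,t}(u_i(t))\Big]dt. \tag{4}
$$

Fix a bidder, and write $x=u_i(t)$, $v=u_i^*$ and $s=tv$. By (3), the bracket in (4) equals

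$$
\frac1t\big[\phi_t(x)+(s-x)\lambda_t(x)\big].
$$

This is $1/t$ times the value at $s$ of the secant of $\phi_t$ through $x$ and $x+1$. We consider two cases.

- If $x\le s\le x+1$, the expression equals $\mathbb E\,M(\Gamma_K/t)$, where $K$ has mean $s$ and is supported on $\{x,x+1\}$.
- Otherwise the secant lies above $\phi_t$ at $s$, so the expression is at least $\mathbb E\,M(\Gamma_s/t)$. This corresponds to the constant $K=s$.

In both cases it is at least $W_t(v)$. $\square$

To pass from Proposition 1 to Theorem 1, we need the following estimate. Its proof is in the Appendix.

**Lemma 3.** *Fix $v>0$. Let $\ell_t$ be the supremum of $M(v)-\mathbb E\,M(Y)$ over all $Y\ge0$ with*

$$
\mathbb EY=v,\qquad \mathbb E(Y-v)^2\le\frac{3v}{t},\qquad \mathbb E(Y-v)^4\le700\Big(\frac{v^2}{t^2}+\frac{v}{t^3}\Big). \tag{5}
$$

*Then $\int_0^1\ell_t\,dt\le C R_M(v)$.*

**Proof of Theorem 1.** Let $P_y$ denote a Poisson variable with mean $y$, and put $\widetilde M_i(y)=\mathbb E\,M_i(P_y)$. This is again a return function, by the independent-increments argument in the proof of Lemma 1. Run the FGA with the functions $\widetilde M_i$, keeping the fractional loads as its state. Give keyword $j$ to bidder $i$ with probability $x_{ij}$, independently across keywords.

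In the convex order,

$$
b\cdot\mathrm{Bernoulli}(x)\ \preceq\ \mathrm{Bernoulli}(bx)\ \preceq\ P_{bx}\qquad(0\le b,x\le 1),
$$

and this order is preserved by independent sums. Given the fractional solution, the expected return from bidder $i$ is therefore at least $\widetilde M_i(u_i)$.

Bidders with $u_i^*=0$ need no bound, so fix $v=u_i^*>0$. By Proposition 1 and Lemma 3, it remains to check (5) for $Y=P_G$, where $G=\Gamma_K/t$ and $K$ is as in the definition of $W_t(v)$.

Write $s=tv$. We have $\mathbb E(K-s)^4\le\operatorname{Var}K\le s$. The second and fourth central moments of $\Gamma_k$ are $k$ and $3k^2+6k$. Using $(a+b)^4\le8(a^4+b^4)$, we get

$$
\operatorname{Var}G\le\frac{2v}{t},\qquad \mathbb E(G-v)^4\le\frac{24v^2}{t^2}+\frac{80v}{t^3}. \tag{6}
$$

Finally, $\operatorname{Var}Y=\operatorname{Var}G+v$ and $\mathbb E(Y-G)^4=\mathbb E[3G^2+G]\le3v^2+7v/t$. Together with (6), these give (5). $\square$

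By (6), $G$ itself satisfies (5). Hence the bound of Theorem 1 also holds for the fractional FGA run with the original functions $M_i$.

## 3. Lower Bound

In this section, we show that curvature in any window of loads forces a loss.

**Proposition 2.** *Suppose $M'(0)<\infty$. Let $a\ge1$ and $\sqrt a\le d\le a$, and suppose $\Delta=\mu([a,a+d])>0$. For every online algorithm, even a fractional one, there is an instance with two bidders, whose returns are multiples of $M$, such that $\mathrm{OPT}\le4M(a)$ and*

$$
\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\ge\frac{a\Delta}{Cd}\Big(1+\log\frac{d^2}{a}\Big).
$$

**Proof.** Bidder 1 has an unknown number $N$ of exclusive keywords, and $N$ determines which contested keywords it should receive. At time $t$, the algorithm cannot locate $N$ more accurately than about $\sqrt{a/t}$. We add up the resulting errors.

*The instances.* Bidder 1 has return $M$. For now, bidder 2 has the linear return $x\mapsto x$. Put

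$$
\pi^+=M'_-(a),\qquad \pi^-=M'_+(a+d),\qquad q=d/4,\qquad H=\lceil128d^2\rceil,
$$

$$
N_0=\lceil a-d/2\rceil-1,\qquad N_1=\lfloor a+d\rfloor,\qquad N_2=N_1+\lceil d/4\rceil .
$$

Then $\pi^+-\pi^-=\Delta$ and $N_0+1\ge a/2$. The ranges $[N_0,N_1]$ and $[N_0,N_2]$ contain at most $4d$ and $5d$ integers, respectively. For each integer $N\in[N_0,N_2]$, instance $N$ consists of:

- $N$ exclusive keywords with bids $(1,0)$;
- $N_0+N_2-N$ null keywords with bids $(0,0)$;
- $H$ contested keywords with bids $\frac qH(1,c_j)$, where $c_j=\pi^-+j\Delta/H$ for $j=1,\dots,H$.

All these instances have the same number of keywords. The load of bidder 1 is at most $N_2+q\le3.5a$, and the return of bidder 2 is at most $q\pi^+\le M(a)/4$. Thus $\mathrm{OPT}\le4M(a)$.

*The cost of an error.* By the optimality conditions for instance $N$, there is a supergradient $\pi_N$ of $M$ at bidder 1's optimal load that acts as a threshold. Contested keyword $j$ goes to bidder 1 if $c_j<\pi_N$, and to bidder 2 if $c_j>\pi_N$. By concavity, an allocation that gives bidder 1 the fractions $x_j$ of the contested keywords falls short of OPT by at least

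$$
\frac qH\sum_{j=1}^H\big[(\pi_N-c_j)_+(1-x_j)+(c_j-\pi_N)_+x_j\big]. \tag{7}
$$

We clip $\pi_N$ to $[\pi^-,\pi^+]$, which can only decrease (7). After clipping,

$$
\pi_N=\pi^+\ \text{ if }N+q<a,\qquad \pi_N=\pi^-\ \text{ if }N>a+d. \tag{8}
$$

Generate the order by independent uniform arrival times, and reveal each time to the algorithm when the keyword arrives. This can only help it. Let $y_{N,j}(t)$ be the expectation of $x_j$ in instance $N$, given that keyword $j$ arrives at time $t$. Let $r_N(t)$ be (7) with $x_j$ replaced by $y_{N,j}(t)$. The expected loss on instance $N$ is at least $\int_0^1r_N(t)\,dt$.

*Nearby instances look alike.* Fix $t\le1/16$ and set

$$
h=\min\Big\{\lceil d/4\rceil,\ \big\lfloor\tfrac14\sqrt{a/t}\big\rfloor\Big\}.
$$

Then $h\ge1$ and $h\ge\frac18\min\{d,\sqrt{a/t}\}$.

Given the numbers of exclusive and null keywords seen before time $t$, the law of the history does not depend on $N$. These two numbers are independent binomials with success probability $t$, each with at least $N_0$ trials.

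The likelihood ratio of $\mathrm{Bin}(k,t)$ to $\mathrm{Bin}(k+1,t)$ at the value $l$ is $(k+1-l)/((k+1)(1-t))$. By Cauchy–Schwarz, for $k\ge N_0$ their total variation distance is at most

$$
\frac12\sqrt{\frac{t}{(k+1)(1-t)}}\le\sqrt{t/a}.
$$

Therefore, for $N_0\le N\le N_1$,

$$
|y_{N,j}(t)-y_{N+h,j}(t)|\le2h\sqrt{t/a}\le\tfrac12 .
$$

*Adding the errors.* Suppose $c_j$ lies between $\pi_N$ and $\pi_{N+h}$. By the last inequality, the two brackets for keyword $j$ in $r_N(t)$ and $r_{N+h}(t)$ sum to at least half the distance from $c_j$ to the nearer threshold. This distance, extended by zero, is a 1-Lipschitz tent function of $c_j$ with area $(\pi_N-\pi_{N+h})^2/4$. Comparing its average over the grid with its integral gives

$$
r_N(t)+r_{N+h}(t)\ge\frac q2\left[\frac{(\pi_N-\pi_{N+h})^2}{4\Delta}-\frac\Delta H\right]. \tag{9}
$$

We have $N_0+h-1+q<a$ and $N_1+1>a+d$. By (8) and telescoping,

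$$
\sum_{N=N_0}^{N_1}(\pi_N-\pi_{N+h})=h\Delta .
$$

The squares of these differences therefore sum to at least $h^2\Delta^2/(4d)$. Now sum (9) over $N_0\le N\le N_1$. Each $r_N$ appears at most twice, so

$$
\sum_{N=N_0}^{N_2}r_N(t)\ge\frac{h^2\Delta}{256}-\frac{d^2\Delta}{4H}\ge\frac{h^2\Delta}{512}.
$$

Moreover,

$$
\int_0^{1/16}\min\{d^2,a/t\}\,dt\ge\frac1{16}\int_0^1\min\{d^2,a/t\}\,dt=\frac a{16}\Big(1+\log\frac{d^2}a\Big).
$$

There are at most $5d$ instances, so one of them has the claimed loss.

*Removing the linear bidder.* Give bidder 2 the return $wM$, and divide its bids by $wM'(0)$. As $w\to\infty$, its bids fall below one and its return converges from below to the linear return, uniformly over allocations. Taking $w$ large completes the proof. $\square$

The next lemma compares the two measures of curvature. It is proved in the Appendix.

**Lemma 4.** *If $0<\kappa=\kappa(M)\le1/2$, then $R_M(v)\le C\kappa\log\log(16/\kappa)\,M(v)$ for all $v$.*

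**Proof of Theorem 2.** The upper bound is trivial if $\kappa(M)>1/2$. Otherwise it follows from Theorem 1, Lemma 4 and the identity $R_{wM}=wR_M$.

For the lower bound, first take a single keyword on which $m$ identical bidders bid one. Then $\mathrm{OPT}=mM(1/m)\to M'(0)$, while an integer solution earns at most $M(1)$. If $M'(0)=\infty$, this gives $L(M)=1$ and we are done. Otherwise it gives

$$
L(M)\ge1-\frac{M(1)}{M'(0)}\ge\frac{\mu((0,1/2))}{2M'(0)}.
$$

Next, apply Proposition 2 to the function $x\mapsto M(x/2)$ with $a=d=1$. Halving the bids turns its instances into instances for $M$, so

$$
L(M)\ge\frac{\mu([1/2,1])}{C\,M'(0)}.
$$

These two bounds cover the first term of $\kappa(M)$. Proposition 2 applied to $M$ covers the second. $\square$

## 4. Examples

We now evaluate the bounds for returns with scale $B$, as $B\to\infty$. In Table 1, $0<\alpha<1$ is fixed, and the constants may depend on it. The first row recovers the known rate for budgets.

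| Model | $M(x)$ | $L(M)$ | Scale $B$ for loss $\epsilon$ |
|---|---|---|---|
| Budget | $\min\{x,B\}$ | $\Theta(B^{-1/2})$ | $\Theta(\epsilon^{-2})$ |
| Under-delivery penalty | $B-B(1-x/B)_+^{1+\alpha}$ | $\Theta(B^{-(1+\alpha)/2})$ | $\Theta(\epsilon^{-2/(1+\alpha)})$ |
| Quadratic penalty | $B-B(1-x/B)_+^{2}$ | $\Theta(\log B/B)$ | $\Theta(\epsilon^{-1}\log\frac1\epsilon)$ |
| Smooth returns | $B(1-e^{-x/B})$ or $B\log(1+x/B)$ | $\Theta(\log B/B)$ | $\Theta(\epsilon^{-1}\log\frac1\epsilon)$ |

*Table 1: Optimal loss for standard return functions.*

The lower bounds follow from Proposition 2, so they also hold for fractional algorithms. For the first two rows, take $a=B-\sqrt B$ and $d=\sqrt B$. For the last two, take $a=d=B/2$.

For the upper bounds we use Theorem 1. Suppose $\mu$ has a density on $[v/2,3v/2]$. Splitting the integral at $|x-v|=v/2$ and using (2) gives

$$
R_M(v)\le\frac{2M(v)}v+2v\log(1+v)\sup_{|x-v|\le v/2}|M''(x)|. \tag{10}
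$$

For $v\ge4B$, the supremum is $O(B/v^2)$ in every row, and $M(v)=\Omega(B)$. Hence $R_M(v)/M(v)=O(\log B/B)$.

For $v\le4B$, we have $M(v)=\Omega(v)$. It is then enough to bound $\int\mu(dx)/D$, where $D=1+\sqrt v+|x-v|$. Note that $D\ge\sqrt x$.

- In the first row, $\mu$ is a unit mass at $B$, so the integral is at most $B^{-1/2}$.
- In the last two rows, $\mu$ has mass at most $2$ and density at most $2/B$, so the integral is $O(\log B/B)$.
- In the second row, the range $x\le B/2$ likewise contributes $O(\log B/B)$. For $x\ge B/2$, the density is at most $2B^{-\alpha}|x-B|^{\alpha-1}$, and $D=\Omega(\sqrt B+|x-v|)$. By the rearrangement inequality, this range contributes
$$
O\Big(B^{-\alpha}\int_0^\infty\frac{z^{\alpha-1}}{\sqrt B+z}\,dz\Big)=O\big(B^{-(1+\alpha)/2}\big).
$$

## 5. Unknown Number of Arrivals

The FGA uses $n$ only to generate the times. We now show that this can be avoided exactly for powers.

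**Proof of Theorem 3.** If $M_i(x)=w_ix^p$, then $\phi_{i,t}(x)=t^{1-p}w_i\,\mathbb E\,\Gamma_x^p$. The factor $t^{1-p}$ is common to all bidders, so the decisions of the fractional FGA depend on neither the times nor $n$. By (10),

$$
R_{M_i}(v)\le\frac{2+2\log(1+v)}{v}\,M_i(v).
$$

Part 1 now follows from the remark at the end of Section 2.

For Part 2, let $g=M'_+$. Suppose that

$$
g(u)g(\theta u')=g(u')g(\theta u)\qquad\text{for all }u,u',\theta>0 .
$$

Choose $u_0$ with $g(u_0)>0$. Then $\theta\mapsto g(\theta u_0)/g(u_0)$ is monotone and multiplicative, hence a power. So $M$ is a multiple of $x^p$ with $0<p\le1$, contrary to assumption.

The identity therefore fails somewhere. After relabeling, there are $u,u'>0$ and $\theta>1$ with $g(u)g(\theta u')>g(u')g(\theta u)$. Since $g$ is right-continuous with countably many jumps, we may assume it is continuous at these four points. Choose $w>0$ such that

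$$
g(u)>w\,g(u'),\qquad g(\theta u)<w\,g(\theta u').
$$

For small enough $\eta,\gamma_0>0$, both inequalities hold with margin $\gamma_0$ when the arguments are moved by at most $2\theta\eta$.

Take two bidders with returns $M$ and $wM$. Draw keywords independently and uniformly from the three bid vectors

$$
\tfrac3N(u,0),\qquad\tfrac3N(0,u'),\qquad\tfrac3N(\eta,\eta),
$$

and consider the horizons $N$ and $\lfloor\theta N\rfloor$. We may assume that every keyword is fully allocated to bidders with positive bids.

With probability tending to one as $N\to\infty$, the multisets at both horizons are *typical* in the following sense. Every such allocation has loads within $2\theta\eta$ of $(u,u')$ at the first horizon, and within $2\theta\eta$ of $(\theta u,\theta u')$ at the second. Also, the shared keywords among the first $N$ have total size at least $\eta/2$.

Let $X_1$ and $X_2$ be the amounts of these early shared keywords that the algorithm gives to the two bidders. They do not depend on the horizon. On typical inputs, moving $X_2$ to bidder 1 gains at least $\gamma_0X_2$ at the first horizon. Moving $X_1$ to bidder 2 gains at least $\gamma_0X_1$ at the second. The two losses thus sum to at least $\gamma_0\eta/2$.

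Given its multiset, an i.i.d. sequence is in uniformly random order. So for large $N$, some typical multiset at one of the two horizons has expected loss at least $\gamma_0\eta/8$. Its optimal value is bounded above and its optimal loads are bounded below, both independently of $N$, while its bids are $O(1/N)$. $\square$

## 6. Conclusion

We have shown that the optimal loss for online matching with concave returns in random order is governed by the curvature of the return function. One greedy algorithm nearly attains it for every return function, whatever the number of bidders. Knowledge of the number of arrivals can be dropped exactly for powers. It remains open to close the doubly logarithmic gap in Theorem 2, which may require a finer quantity than $\kappa(M)$.

## References

Agrawal, S., N. R. Devanur. 2015. Fast algorithms for online stochastic convex programming. *SODA*.

Agrawal, S., Z. Wang, Y. Ye. 2014. A dynamic near-optimal algorithm for online linear programming. *Operations Research* 62(4).

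Balseiro, S. R., C. Kroer, R. Kumar. 2023. Online resource allocation under horizon uncertainty. arXiv:2206.13606.

Bray, R. L. 2025. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.

Chen, X. A., Z. Wang. 2015. A dynamic learning algorithm for online matching problems with concave returns. *European Journal of Operational Research* 247(2). arXiv:1307.5934.

Devanur, N. R., T. P. Hayes. 2009. The Adwords problem: Online keyword matching with budgeted bidders under random permutations. *EC*.

Devanur, N. R., K. Jain. 2012. Online matching with concave returns. *STOC*.

Devanur, N. R., B. Sivan, Y. Azar. 2012. Asymptotically optimal algorithm for stochastic Adwords. *EC*.

Gao, Y., A. Peysakhovich, C. Kroer. 2021. Online market equilibrium with application to fair division. *NeurIPS*.

Goel, G., A. Mehta. 2008. Online budgeted matching in random input models with applications to Adwords. *SODA*.

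Huang, Z., Z. G. Tang, X. Wu, Y. Zhang. 2019. Online vertex-weighted bipartite matching: Beating $1-1/e$ with random arrivals. *ACM Transactions on Algorithms* 15(3).

Kesselheim, T., K. Radke, A. Tönnis, B. Vöcking. 2014. Primal beats dual on online packing LPs in the random-order model. *STOC*.

Kleinberg, R. 2005. A multiple-choice secretary algorithm with applications to online auctions. *SODA*.

Ma, W., Y. Cao, D. H. K. Tsang, D. Xia. 2022. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.

Yang, Z., R. Kumar, C. Kroer. 2026. Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469.

## Appendix

**Proof of Lemma 1.** Realize $(\Gamma_x)_{x\ge0}$ as a nondecreasing process with stationary independent increments. Then $\phi_t$ is nondecreasing. It is continuous by dominated convergence, since $M$ is continuous and grows at most linearly. For $h>0$ and an independent copy $\Gamma'_h$,

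$$
\phi_t(x+h)-\phi_t(x)=t\,\mathbb E\Big[M\Big(\frac{\Gamma_x+\Gamma_h'}t\Big)-M\Big(\frac{\Gamma_x}t\Big)\Big].
$$

This is nonincreasing in $x$, so $\phi_t$ is concave. Jensen's inequality gives $\phi_1\le M$.

For $x>0$,

$$
\phi_t(x)=\frac{t^{x+1}}{\Gamma(x)}\int_0^\infty M(y)\,y^{x-1}e^{-ty}\,dy,
$$

where $\Gamma(\cdot)$ is the gamma function. Differentiating in $t$ gives $t\,\partial_t\phi_t(x)=(x+1)\phi_t(x)-x\phi_t(x+1)$, which is the identity in (3). For $x=0$, both sides vanish. Nonnegativity follows from concavity and $\phi_t(0)=0$. $\square$

**Proof of Lemma 3.** For $x>0$, let $k_t(x)$ be the supremum of $\min\{v,x\}-\mathbb E\min\{Y,x\}$ over all $Y\ge0$ satisfying (5). By (2), $\ell_t\le\int k_t(x)\,\mu(dx)$. Put $r=|x-v|$ and $D=1+\sqrt v+r$. It suffices to prove

$$
\int_0^1k_t(x)\,dt\le C\,\frac{\min\{x,v\}}{D}. \tag{11}
$$

The quantity under the supremum equals $\mathbb E(Y-x)_+$ if $x\ge v$, and $\mathbb E(x-Y)_+$ if $x\le v$. In both cases it is at most $\mathbb E(|Y-v|-r)_+$. Let $Q_t$ be the fourth-moment bound in (5). Then

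$$
k_t(x)\le\min\Big\{x,\ v,\ \sqrt{3v/t},\ Q_t/r^3\Big\},\qquad\int_\sigma^1Q_t\,dt\le C\Big(\frac{v^2}\sigma+\frac v{\sigma^2}\Big).
$$

If $\max\{x,v\}\le2$, then $D<5$ and (11) is immediate. Otherwise there are three cases.

- *Case 1: $v/2\le x\le2v$.* Here $v\ge1$ and $r\le v$. If $r\le\sqrt v$, the integral is at most $2\sqrt{3v}$, and $D\le3\sqrt v$. If $r>\sqrt v$, split it at $\sigma=v/r^2$. It is then at most $2\sqrt{3v\sigma}+C(v/r+r/v)\le Cv/r$, and $D\le3r$.
- *Case 2: $x>2v$.* Here $r\ge x/2$ and $D\le3x$. Splitting at $\sigma=1/x$ bounds the integral by $v/x+C(v^2x+vx^2)/x^3\le Cv/x$.
- *Case 3: $x<v/2$.* Here $D\le3v$, and $\mathbb E(x-Y)_+\le x\,\mathbb P(Y<v/2)\le x\min\{1,16Q_t/v^4\}$. Splitting at $\sigma=1/v$ bounds the integral by $Cx/v$.

Each case gives (11). $\square$

**Proof of Lemma 4.** Fix $v>0$. Put $\rho=1+\sqrt v$, $D(x)=\rho+|x-v|$ and

$$
e_k=\min\Big\{\frac{\kappa}{1+k},\ 2^{-k}\Big\}\qquad(k\ge0).
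$$

Splitting the sum at $k_0=\lceil\log_2(2/\kappa)\rceil$ gives

$$
\sum_k e_k\le\kappa(2+\log k_0)\le C\kappa\log\log(16/\kappa).
$$

Since $e_0=\kappa$, it suffices to show $R_M(v)\le CM(v)\sum_ke_k$. We divide the integral into three parts.

*Points below one.* We have $M(1)\ge M'_-(1)\ge(1-\kappa)M'(0)$, so $\mu((0,1))\le2\kappa M(1)$. The integrand is at most $\min\{1,v\}$, and $\min\{1,v\}M(1)\le M(v)$. This part is at most $2\kappa M(v)$.

*Points near $v$.* For each $k\ge0$ with $2^{k+1}\rho\le v/3$, consider the shell $\{x:2^k\rho\le D(x)<2^{k+1}\rho\}$. It lies in $[a,a+d]$, where $a=v-2^{k+1}\rho$ and $d=2^{k+2}\rho$. These satisfy

$$
1\le 2v/3\le a\le v,\qquad\sqrt a\le d\le a,\qquad\log(d^2/a)\ge k.
$$

On the shell, the integrand is at most $4v/d\le6a/d$. By the definition of $\kappa$ and by (2),

$$
\mu([a,a+d])\le\frac{M(a)}a\min\Big\{\frac{\kappa d}{1+k},\ 1\Big\}.
$$

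The shell therefore contributes at most $6M(v)e_k$.

*The remaining points $x\ge1$.* These have $D(x)>v/6$, and hence $\max\{x,v\}\le7D(x)$. So the integrand is at most $7\min\{x/v,\,v/x\}$. Cover these points by the intervals $[a,2a]$ with $a=2^k$, $k\ge0$. Taking $d=a$ in the definition of $\kappa$, and using (2), gives $\mu([a,2a])\le2M(a)e_k$.

An interval with $a\le v$ contributes at most $28(a/v)\kappa M(v)$, and these contributions sum to at most $56\kappa M(v)$. An interval with $a>v$ contributes at most $14(v/a)M(a)e_k\le14M(v)e_k$, because $M(x)/x$ is nonincreasing.

Adding the three parts proves the lemma. $\square$
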